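# THE CRITICAL CONDITION NUMBER OF NOISE-FREE SPSA WITHOUT INVERSE MOMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simultaneous perturbation stochastic approximation (SPSA) with small gains on noise-free positive definite quadratics in a fixed dimension $p\ge2$. Gerencsér and Vágó proved geometric convergence under a boundedness condition that keeps the perturbations away from zero. We determine how far this condition can be relaxed for i.i.d. symmetric integrable perturbations with a density $f$ near zero, subject to a mild regularity condition. Almost sure geometric convergence holds on every quadratic if and only if $f(0)=0$. When $f(0)>0$ the gradient estimator has Cauchy-type tails, whose size is measured by an explicit constant $\chi$. As $\chi\to0$, the critical condition number $\kappa^*$ at which convergence begins to fail satisfies

$$\log\kappa^*\sim\chi^{-1}\log\log\cdots\log(1/\chi)$$

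with $p-1$ logarithms if $p\ge3$, and $\log\kappa^*\sim2\chi^{-1}\log(1/\chi)$ if $p=2$. The upper bound comes from quadratics on which the iterates grow geometrically for every small fixed gain. Resetting does not restore convergence.

## 1 Introduction

Let $L(\theta)=\frac12\theta^TA\theta$ for $\theta\in\mathbb R^p$, where $p\ge2$ and $A$ is symmetric and positive definite. Let $\Delta_1,\Delta_2,\dots$ be independent random vectors with i.i.d. symmetric components, and let $\Delta_n^{-1}$ denote the componentwise inverse. From two exact values of $L$, Spall's method [13] forms the gradient estimator

$$H(n,\theta)=\Delta_n^{-1}\,\frac{L(\theta+c\Delta_n)-L(\theta-c\Delta_n)}{2c}=\Delta_n^{-1}\Delta_n^TA\theta. \tag{1}$$

This random field vanishes at the minimizer $\theta^*=0$. Our subject is the recursion

$$\theta_{n+1}=\theta_n-\lambda_nH(n+1,\theta_n) \tag{2}$$

with small gains, in particular with a fixed gain $\lambda_n=\lambda$.

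**Perturbations close to zero:** Gerencsér and Vágó [5] showed that, under stability and mixing conditions, fixed gain recursions with resetting that are driven by a vanishing field converge almost surely at a geometric rate. Their Condition 2.1 asks for bounded coefficients, which in (1) means that the ratios of the components of $\Delta_n$ are bounded. They also observe that the quadratic case can be treated by Oseledec's theorem. That theorem needs only a logarithmic moment, and the error in (1) shrinks with $\theta$ and has symmetric components. One might therefore hope that in the noise-free case almost any symmetric perturbation will do.

**Earlier work:** The standard theory of SPSA assumes finite inverse moments of the perturbations, which excludes the uniform and normal laws [13, 14]. Admissible laws are compared in [1, 11]. Mean-square stability of two-point methods on quadratics is analyzed in [12]. For general stochastic approximation, rates under infinite variance are given in [15], and [10] proves almost sure convergence with decreasing gains for multiplicative noise having a moment of any order greater than one. None of these results applies to a field without a mean, and we know of no published result that locates the boundary for (2).

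We first show that the boundary lies exactly at the vanishing of the perturbation density at zero. If the density vanishes there, all quadratics are minimized at a geometric rate, even when (1) has no mean. If it is positive there, however small, then some quadratics make (2) diverge for all small gains.

Our *main result* is the asymptotic size of the condition number at which this begins to happen, including the leading constant in its logarithm. The dimension enters through the number of iterations of a logarithm.

The following picture is only a guide to the proof. A small component of $\Delta_n$ causes a jump. A jump along a stiff eigenvector raises the gradient, which makes further jumps more frequent. Across a spectral gap of ratio $\kappa$ this feedback multiplies the average gradient by about $w=\kappa^{\chi}$. The next gap then sees a tail constant of order $\chi w$ in place of $\chi$. Thus the $p-1$ gaps build a tower of exponentials, and stability is lost when the tower reaches a power of $1/\chi$.

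Several ingredients are borrowed. Averaging logarithmic growth over the sphere goes back to Khasminskii [8]. The passage from measures to Lyapunov functions by convex separation is used in [3]. Exact logarithmic averages under Cauchy noise are familiar from Lloyd's model [9]. Power laws generated by multiplicative feedback go back to Kesten [7]; see [6] for gradient methods. The factor $\kappa^\chi$ for a single gap is akin to the Derrida–Hilhorst singularity [2, 4]. The proofs below do not depend on results of these papers.

## 2 The basic results

The Euclidean norm is $|\cdot|$, the standard basis is $e_1,\dots,e_p$, and $h^{(i)}=e_i^Th$. The eigenvalues of $A$ are $a_1\ge\dots\ge a_p>0$, with orthonormal eigenvectors $v_1,\dots,v_p$, and $\kappa(A)=a_1/a_p$. We write $\log_k$ for the $k$ times iterated logarithm, and $\Delta$ for a copy of $\Delta_n$.

**Condition 2.1** *The variables $\Delta_n^{(i)}$ are i.i.d., symmetric and integrable. On some interval $(-d,d)$ their law has a bounded density $f$, which is continuous at $0$. Either the variables are bounded or $d=\infty$.*

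The Bernoulli law satisfies this with $f=0$. The uniform and normal laws satisfy it with $f(0)>0$.

**The tail constant:** For $h\in\mathbb R^p$ set

$$\sigma_i(h)=\pi f(0)\,\mathrm E\Big|\sum_{j\ne i}h^{(j)}\Delta^{(j)}\Big|,\qquad \beta(h)=\sum_{i=1}^p\sigma_i(h)|h^{(i)}|,\qquad \chi=\frac2\pi\max_{|h|=1}\beta(h). \tag{3}$$

Each $\sigma_i$ is a seminorm. With $\tau=\pi f(0)\mathrm E|\Delta^{(1)}|$ and $B=p^{3/2}\tau$ we have

$$\sigma_i(h)\ge\tau\max_{j\ne i}|h^{(j)}|,\qquad \sum_i\sigma_i(h)\le B|h|,\qquad \tau\le\frac{\pi\chi}2\le B. \tag{4}$$

These follow from Jensen's inequality, the triangle inequality, and $\beta((e_1+e_2)/\sqrt2)=\tau$. In particular $\tau$, $B$ and $\chi$ agree up to factors depending only on $p$.

**Stable and explosive matrices:** Put $T_n=\lambda_0+\dots+\lambda_{n-1}$. We call $A$ *stable* if there are $\alpha,\bar\lambda>0$ such that, for every $\theta_0\ne0$ and every deterministic sequence of gains in $[0,\bar\lambda]$,

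$$|\theta_n|\le C(\omega)e^{-\alpha T_n}\quad\text{for all }n,$$

where $C(\omega)$ is almost surely finite and positive. We call $A$ *explosive* if the same holds with the inequality $|\theta_n|\ge C(\omega)e^{\alpha T_n}$. For a fixed gain, the first inequality is the conclusion of Theorem 2.1 of [5].

**Theorem 2.1** *Let $p\ge2$ and assume Condition 2.1.*

*(a) If $f(0)=0$, then every $A$ is stable, with any $0<\alpha<a_p$.*

*(b) If $f(0)>0$, fix an orthonormal basis with no zero coordinates. Every $A$ with this eigenbasis and with sufficiently large $a_{p-1}/a_p$ is explosive.*

For small $\chi>0$ define

$$\ell=\frac2\chi\log\frac1\chi\quad\text{if }p=2,\qquad\qquad \ell=\frac1\chi\log_{p-1}\frac1\chi\quad\text{if }p\ge3. \tag{5}$$

**Theorem 2.2** *For every $p\ge2$ and $0<\eta<1$ there is a $\chi_0>0$ such that the following holds for every law satisfying Condition 2.1 with $0<\chi\le\chi_0$.*

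*(a) Every $A$ with $\log\kappa(A)\le(1-\eta)\ell$ is stable.*

*(b) There is an explosive $A$ with $\log\kappa(A)\le(1+\eta)\ell$.*

Thus the infimum $\kappa^*$ of the condition numbers of matrices that are not stable satisfies $\log\kappa^*\sim\ell$ as $\chi\to0$, uniformly over the admissible laws.

**Resetting:** Suppose that, as in [5], the estimator is returned to $\theta_0\ne0$ whenever it leaves a bounded domain. Let $A$ be explosive, $\lambda_n\le\bar\lambda$ and $T_n\to\infty$. For each starting time, the free recursion from $\theta_0$ is almost surely unbounded. Hence there are infinitely many resets, and the estimator does not converge to $0$.

## 3 The proofs

**A substitute for the ODE:** Write $g=A\theta$ throughout, and define

$$\mathcal LV(\theta)=-g^T\nabla V(\theta)+\sum_i\sigma_i(g)J_iV(\theta), \tag{6}$$

where

$$J_iV(\theta)=\frac1\pi\int_0^\infty\frac{V(\theta+ye_i)+V(\theta-ye_i)-2V(\theta)}{y^2}\,dy.$$

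The ODE method sees only the first term of (6). The following lemma is proved in the Appendix.

**Lemma 3.1** *Let $V$ be positive and $C^2$ on $\mathbb R^p\setminus\{0\}$, and positively homogeneous of degree $s$ with $0<|s|\le1/2$. Set $V(0)=0$ if $s>0$, and $V(0)=\infty$ if $s<0$. Then, uniformly for $|\theta|=1$, as $\lambda\downarrow0$,*

$$\mathrm EV(\theta-\lambda\Delta^{-1}\Delta^Tg)=V(\theta)+\lambda\mathcal LV(\theta)+o(\lambda).$$

In what follows, a *norm* $N$ always comes from an inner product $\langle\cdot,\cdot\rangle_N$, and we abbreviate $N(\theta)$ to $N$. Put

$$|\theta\wedge h|_N=\big(N(\theta)^2N(h)^2-\langle\theta,h\rangle_N^2\big)^{1/2},$$

which is a seminorm in $h$.

We can write $N(\theta+ye_i)=N(\theta)|1+\mathrm icy|$ with a complex number $c$ whose real part is $|\theta\wedge e_i|_N/N^2$. The classical integral

$$\int_0^\infty y^{-2}\log|1+c^2y^2|\,dy=\pi\,\mathrm{Re}\,c,\qquad \mathrm{Re}\,c\ge0,$$

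then gives $\mathcal L\log N=U_N-D_N$, where

$$U_N=\frac1{N^2}\sum_i\sigma_i(g)|\theta\wedge e_i|_N,\qquad D_N=\frac{\langle\theta,g\rangle_N}{N^2}. \tag{7}$$

Both functions are continuous on the unit sphere. For a probability measure $m$ on the sphere, $m[\cdot]$ denotes the integral.

**Lemma 3.2** *Let $F$ be a finite convex combination of functions $\log N$, and let $\alpha>0$. If $\mathcal LF<-\alpha$ on the unit sphere, then $A$ is stable with this $\alpha$. If $\mathcal LF>\alpha$ there, then $A$ is explosive.*

*Consequently, if $A$ is not stable, there is a probability measure $m$ on the sphere with*

$$m[D_N]\le m[U_N]\quad\text{for all norms }N. \tag{8}$$

*If $A$ is not explosive, there is one with*

$$m[U_N]\le m[D_N]\quad\text{for all norms }N. \tag{9}$$

*Proof.* The function $V=e^{sF}$ is homogeneous of degree $s$. For $|\theta|=1$, the increment $Q=F(\theta\pm ye_i)-F(\theta)$ satisfies $|Q|\le Cy$ for $y\le1/2$, and $|Q|\le C+|\log|1-y||$ for $y>1/2$. For $|s|\le1/2$ we have $|e^{sQ}-1-sQ|\le s^2Q^2e^{|Q|/2}$. Integrating against $y^{-2}dy$ gives

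$$\mathcal LV/V=s\mathcal LF+O(s^2)$$

uniformly on the sphere.

Take $|s|$ small, with $s>0$ in the first case and $s<0$ in the second. By Lemma 3.1 and homogeneity, $e^{|s|\alpha T_n}V(\theta_n)$ is a nonnegative supermartingale if $\bar\lambda$ is small. It is therefore almost surely bounded, which proves the first two assertions.

If $A$ is not stable, the convex hull of the functions $U_N-D_N$ must then miss the open convex cone of strictly negative continuous functions on the sphere. By the Hahn–Banach theorem, some nonzero continuous functional is nonpositive on the cone and nonnegative on the hull. It is a positive measure, and normalizing it gives (8). The proof of (9) is the same. ∎

*Proof of Theorem 2.1(a).* If $f(0)=0$, then $U_N=0$, and so $\mathcal L\log|\theta|\le-a_p$. ∎

**Spectral coordinates:** Put

$$x_j=v_j^T\theta,\qquad G_k=\Big(\sum_{j\ge k}a_j^2x_j^2\Big)^{1/2},$$

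so that $G_1=|g|$. We shall repeatedly split a quadratic form as $N^2=X^2+z^2$ with $X,z\ge0$, and set

$$N_r^2=X^2+r^2z^2,\qquad u=X/N.$$

For $0<r\le1$ we then have

$$\max(u,r)^2\le N_r^2/N^2=u^2+r^2-u^2r^2\le u^2+r^2. \tag{10}$$

Inequalities for $N_r$ will be integrated against $r^{-t}dr$, where $0<t\le1/2$, using

$$\int_0^\infty\frac{u\,r^{-t}}{u^2+r^2}\,dr=\frac{\pi u^{-t}}{2\cos(\pi t/2)}\qquad(u>0). \tag{11}$$

**Stability below the threshold:** Suppose that $m$ satisfies (8) and that $\kappa(A)\le\kappa$. Let $\mathcal N_k$ be the class of norms $N^2=\sum_jq_j^2x_j^2$ with $0<q_j\le1$ for all $j$, and $q_j=1$ for $j<k$. We look for constants $w_k$ such that

$$m[G_1/N]\le w_k\,m[G_k/N]\quad\text{for all }N\in\mathcal N_k. \tag{12}$$

For $k=1$ we can take $w_1=1$.

Let $k<p$ and $N\in\mathcal N_{k+1}$. Split $N$ with $X^2=x_1^2+\dots+x_k^2$, and put

$$Y=a_k|x_k|/N,\qquad Z=G_{k+1}/N.$$

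For $0<r\le1$ we have $N_r\in\mathcal N_k$ and

$$D_{N_r}\ge\frac{a_kX^2}{N_r^2}\ge\frac{Yu}{u^2+r^2}.$$

Also $U_{N_r}\le BG_1/N_r$, since $N_r(e_i)\le1$. Hence (8), (10) and (12) give

$$m\Big[\frac{Yu}{u^2+r^2}\Big]\le b_1m\Big[\frac Y{\max(u,r)}\Big]+b_2m[Y]+\frac{b_2}r\,m[Z],\qquad 0<r\le1, \tag{13}$$

with $b_1=b_2=Bw_k$.

For $k=1$ we need a better $b_1$. Here $N_r(e_i)\le|v_1^{(i)}|+r$ and $\sigma_i(g)\le a_1|x_1|\sigma_i(v_1)+\sigma_i(g-a_1x_1v_1)$. Therefore

$$U_{N_r}\le\frac{\beta(v_1)a_1|x_1|+BG_2+rBG_1}{N_r},$$

and (13) holds with $b_1=\pi\chi/2$ and $b_2=2B$.

**Lemma 3.3** *Assume (13) with $b_1+b_2+\kappa^{-1/2}\le1/8$. If $0<t\le1/2$ and $t(1-t)\ge2b_1/\pi$, then*

$$m[G_k/N]\le(5+2b_2/t)\,\kappa^t\,m[G_{k+1}/N].$$

*Proof.* Integrate (13) against $r^{-t}dr$ over $[1/\kappa,1]$. Since $Y\le a_ku$, all terms are finite, and the set $u=0$ contributes nothing to those containing $Y$. For $0<u\le1$, removing the two ends of the integral (11) gives

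$$\int_{1/\kappa}^1\frac{u\,r^{-t}}{u^2+r^2}\,dr\ge\frac\pi2u^{-t}-\frac\pi4-\frac{2\kappa^{t-1}}u.$$

On the other side,

$$b_1\int_0^1\frac{r^{-t}\,dr}{\max(u,r)}=\frac{b_1}{1-t}+b_1\frac{u^{-t}-1}{t(1-t)}\le2b_1+\frac\pi2(u^{-t}-1).$$

The terms containing $u^{-t}$ cancel.

Next, $Z\ge a_p\sqrt{1-u^2}\ge a_p(1-u)$. Thus $Y(1-u)\le\kappa uZ$, that is, $Y/u\le Y+\kappa Z$. We obtain

$$\frac\pi4m[Y]\le2(b_1+b_2+\kappa^{-1/2})\,m[Y]+(2+b_2/t)\,\kappa^t\,m[Z].$$

So $m[Y]\le(4+2b_2/t)\kappa^tm[Z]$. It remains to use $G_k/N\le Y+Z$. ∎

*Proof of Theorem 2.2(a).* Take $\kappa=e^{(1-\eta)\ell}$ and $K=\chi\log\kappa$. As $\chi\to0$ we have $K\to\infty$ and $\chi K\to0$. Suppose that $\kappa(A)\le\kappa$ and $A$ is not stable, and take $m$ from (8). The constant $C\ge1$ below depends only on $p$.

For small $\chi$, Lemma 3.3 applies with $k=1$ and $t=\chi+2\chi^2$. It gives (12) with

$$w_2=Ce^K.$$

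For $k\ge2$, as long as $Bw_k\le1/32$, it applies with $t=2Bw_k$. Combined with (12), it gives (12) for $k+1$ with the constant $6w_k\kappa^{2Bw_k}$. We may therefore take

$$w_{k+1}=\exp(CKw_k).$$

Let $p\ge3$, and put $W_k=2CKw_k$. For small $\chi$,

$$W_2\le e^{K/(1-\eta)}=\log_{p-2}(1/\chi),\qquad W_{k+1}=2CKe^{W_k/2}\le e^{W_k}.$$

Hence $W_k\le1/\chi$ for all $k\le p$, so that $Bw_k=O(1/K)\to0$. This justifies every application of the lemma. Using the standard norm in (8) and (12), we get

$$a_p\le m[\theta^TA\theta]\le B\,m[G_1]\le Bw_p\,m[G_p]\le Bw_pa_p,$$

a contradiction.

Let $p=2$. Now $m[|g|]\le w_2a_2$ with $w_2=C\chi^{-2+2\eta}$. Take $N^2=x_1^2+R^2x_2^2$ with $R=1/(4B)$. On the unit sphere $|\theta\wedge e_i|_N\le R$, so $U_N\le|g|/(4N^2)$.

Where $|x_1|\ge|x_2|$ we have $|g|\le2a_1x_1^2$, and hence $U_N\le D_N/2$. Elsewhere $N^2\ge R^2/2$, and hence $U_N\le8B^2|g|$. Thus (8) gives

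$$a_2\le m[D_N]\le16B^2w_2a_2.$$

This is impossible for small $\chi$, because $B^2w_2\to0$. ∎

**A lower bound for the jumps:** From now on the eigenbasis has no zero coordinates, $\chi>0$, and $m$ satisfies (9). Put $\epsilon_k=a_{k+1}/a_k$. Let $\mathcal Z_k$ be the class of seminorms

$$z^2=\sum_{j\ge k}q_j^2x_j^2,\qquad a_j/a_k\le q_j\le1.$$

Note that $q_k=1$ and $G_k\le a_kz$.

For $k<p$ and $z\in\mathcal Z_{k+1}$ we use the splitting $N_r^2=x_k^2+r^2z^2$, with $N=N_1$. Then $N_r\in\mathcal Z_k$ for $\epsilon_k\le r\le1$. Define $D_{N_r}$ by (7) where $N>0$, and as zero elsewhere. It takes values in $[0,a_k]$.

**Lemma 3.4** *There is a $c_0\in(0,1]$, depending only on the eigenbasis, such that with $b=c_0\min(1,\chi)$ the following holds for all $k<p$, $z\in\mathcal Z_{k+1}$ and $r>0$. We have $N>0$ $m$-almost everywhere, and*

$$b\,m[G_1rN/N_r^2]\le m[D_{N_r}]. \tag{14}$$

*For $k=1$ we also have $U_{N_r}\ge b\,G_1rN/N_r^2$ pointwise.*

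*Proof.* Let $x_*=(\sum_{j<k}x_j^2)^{1/2}$ and $0<\rho\le r$, and consider the norm $M^2=\rho^2x_*^2+N_r^2$. In weighted spectral coordinates, $|\theta\wedge h|_M^2$ is a sum of squared $2\times2$ minors. Keeping those that involve the index $k$, we get

$$|\theta\wedge h|_M\ge M\big((v_k^Th)\theta-x_kh\big). \tag{15}$$

We claim that, for a suitable $c_0$,

$$\sum_i\sigma_i(g)|\theta\wedge e_i|_M\ge2b\,G_1(rN+\rho x_*). \tag{16}$$

Let $p\ge3$, and let $i_0$ index a coordinate of $g$ of largest modulus. By (4), $\sigma_i(g)\ge\tau G_1/\sqrt p$ for $i\ne i_0$. Hence the left side of (16) is at least $\tau G_1|\theta\wedge h|_M/(\sqrt p\,|h|)$ for every nonzero $h\perp e_{i_0}$.

Pick $j\notin\{k,k+1\}$, and choose $h=v_k+cv_j$ and $h'=v_{k+1}+c'v_j$ orthogonal to $e_{i_0}$. This is possible, with $|c|$ and $|c'|$ bounded in terms of the basis, because $v_j^{(i_0)}\ne0$. Since $M(v_j)\le r$, inequality (15) gives

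$$|\theta\wedge h'|_M\ge r|x_k|,\qquad |\theta\wedge h|_M\ge(r^2z^2+\rho^2x_*^2)^{1/2}-|c|\,r|x_k|.$$

Adding $|c|+1$ times the first inequality to the second proves (16).

Let $p=2$. Then $k=1$, $x_*=0$ and $N=|\theta|$. The left side of (16) equals

$$\tau r\big(|g^{(1)}\theta^{(1)}|+|g^{(2)}\theta^{(2)}|\big).$$

The pair $(\theta/|\theta|,g/|g|)$ lies in the compact set of pairs of unit vectors $(h,h')$ with $(v_j^Th)(v_j^Th')\ge0$ for $j=1,2$. The expression in parentheses has no zero on this set. Indeed, at a zero, $h$ and $h'$ would lie on different coordinate axes. Both products $(v_j^Th)(v_j^Th')$ would then be positive, although their sum is $h^Th'=0$. So (16) follows by compactness.

For $k=1$, (16) contains the pointwise assertion. In general,

$$D_M\le\rho^2x_*G_1/M^2+D_{N_r}.$$

For $\rho\le\min(b,r)$, inequalities (9) and (16) therefore give

$$b\,m[G_1(rN+\rho x_*)/M^2]\le m[D_{N_r}]\le a_k.$$

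Let $\rho\to0$. The integrand tends to infinity where $N=0$, so Fatou's lemma proves the remaining assertions. ∎

**Amplification across a gap:** Put $S=G_k/N$ and $\gamma=G_{k+1}/z\le a_{k+1}$. For $k<p-1$, Lemma 3.4 shows that $z>0$ almost everywhere. For $k=p-1$ we read $\gamma$ as the constant $a_p$. We say that *gap $k$ amplifies by $w$* if

$$m[S]\ge w\,m[\gamma]\quad\text{for all }z\in\mathcal Z_{k+1}.$$

We collect some estimates. First, $S^2=a_k^2u^2+\gamma^2(1-u^2)$, so $S\ge\max(a_ku,\gamma)$. For $0<r\le1$, (10) and the Cauchy–Schwarz inequality give

$$D_{N_r}\le a_k\frac{u^2+u^2r^2}{u^2+r^2}+\frac{r^2zG_{k+1}}{N_r^2}\le S\frac u{u^2+r^2}+2S. \tag{17}$$

Let $\epsilon_k\le\delta<1$ and $0<t\le1/2$, and write

$$\bar u=\max(u,\delta),\qquad \Pi=\int_{\bar u}^1r^{-1-t}dr=\frac{\bar u^{-t}-1}t.$$

Then

$$\int_\delta^1\frac{r^{1-t}\,dr}{u^2+r^2}\ge\max\Big(\frac\Pi2,\ \Pi-\bar u^{-t}\Big), \tag{18}$$

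$$\int_\delta^1\frac{u\,r^{-t}\,dr}{u^2+r^2}\le\frac{\pi\bar u^{-t}}{2\cos(\pi t/2)}\le3\bar u^{-t}, \tag{19}$$

$$\Pi\le\int_\delta^1\frac{r^{-t}\,dr}{\max(u,r)}\le\Pi+2\bar u^{-t}\le2\Pi+2. \tag{20}$$

For (18), restrict to $r\ge\bar u$, where $r/(u^2+r^2)$ is at least $1/(2r)$ and at least $1/r-u^2/r^3$. For (19), use (11) if $u\ge\delta$, and $r^{-t}\le\delta^{-t}$ otherwise. For (20), split the integral at $\bar u$.

Finally,

$$S\bar u^{-t}\ge\gamma\delta^{-t}. \tag{21}$$

This is clear for $u\le\delta$. For $u>\delta$ the left side is at least $a_k\delta^{1-t}\ge a_{k+1}\delta^{-t}$.

**Lemma 3.5** *Let $\epsilon_k<1$. Suppose either that $w=1$, or that $k\ge2$ and gap $k-1$ amplifies by $w>0$. Then gap $k$ amplifies by $\epsilon_k^{-t}/21$, where $t=\min(1/2,\ bw/20)$.*

*Proof.* Take $\delta=\epsilon_k$. Either assumption implies $m[G_1/z']\ge w\,m[G_k/z']$ for all $z'\in\mathcal Z_k$. Apply this to $z'=N_r$ and integrate against $r^{-t}dr$ over $[\delta,1]$. By (10) and (20),

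$$\frac w{\sqrt2}\,m[S\Pi]\le m\Big[\frac{G_1}N(2\Pi+2)\Big].$$

By (14), (10) and (17),

$$b\,m\Big[\frac{G_1}N\,\frac r{u^2+r^2}\Big]\le m\Big[S\frac u{u^2+r^2}+2S\Big].$$

At $r=1$ this gives $b\,m[G_1/N]\le6m[S]$. Integrating it and using (18) and (19) gives

$$b\,m[G_1\Pi/N]\le6m[S\bar u^{-t}]+8m[S].$$

Since $bw/(\sqrt2\,t)\ge14$, we conclude that

$$14\,m[S(\bar u^{-t}-1)]\le12\,m[S\bar u^{-t}]+28\,m[S].$$

So $m[S\bar u^{-t}]\le21m[S]$, and (21) completes the proof. ∎

**Lemma 3.6** *Gap $p-1$ cannot amplify by more than $4/b^2$.*

*Proof.* Take $k=p-1$ and $r=2/b$. Then $D_{N_r}\le G_1N/N_r^2+a_p$. By (14), $m[G_1N/N_r^2]$ is finite and at most $a_p$. Since $N_r\le rN$, we get $m[S]\le m[G_1/N]\le r^2a_p$. ∎

*Proof of Theorem 2.1(b).* If $A$ is not explosive, take $m$ from (9). Lemma 3.5 with $w=1$ and Lemma 3.6 give $(a_{p-1}/a_p)^{b/20}\le84/b^2$. ∎

**The first gap:** The leading constant in Theorem 2.2 is decided at the bottom of the tower. There we need the sharp exponent.

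**Lemma 3.7** *Let $0<\zeta<1/4$, and suppose that $\beta(v_1)\ge(1-\zeta)\pi\chi/2$. There is a $c>0$, depending only on $\zeta$ and the eigenbasis, such that if $\chi\le c$ and $\epsilon_1\le c$, then gap $1$ amplifies by $c\,\epsilon_1^{-(1-3\zeta)\chi}$.*

*Proof.* Put

$$t=(1-3\zeta)\chi,\qquad \nu=\tfrac14\min(\zeta p^{-3/2},c_0),\qquad \delta=\epsilon_1/\nu^2.$$

We may assume $\chi\le1/2$ and $\delta<1$. For $k=1$ each $N_r$ is a norm, and $S=G_1/N$. By (9), the function

$$\Phi=\int_\delta^1(U_{N_r}-D_{N_r})\,r^{-t}dr$$

has $m[\Phi]\le0$. We show that pointwise

$$\Phi\ge S(c_1\bar u^{-t}-C_1), \tag{22}$$

with positive constants depending only on $\zeta$ and the basis. There are three ranges of $u$.

If $u>\nu$, then $\bar u^{-t}\le1/\nu$. By (17) and (19),

$$\Phi/S\ge-3\bar u^{-t}-4\ge\bar u^{-t}-4/\nu-4.$$

If $u<\nu\delta$, the integral in (19) is at most $\delta^{-t}u/\delta\le\nu\bar u^{-t}$. The pointwise part of Lemma 3.4, together with (17), (18) and $b/t\ge c_0$, gives

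$$\Phi/S\ge\frac{c_0}2(\bar u^{-t}-1)-\nu\bar u^{-t}-4.$$

This suffices, since $\nu\le c_0/4$.

If $\nu\delta\le u\le\nu$, then $G_2/G_1\le\epsilon_1/u\le\nu$. By (15) and $z\ge N(1-u)$,

$$|\theta\wedge e_i|_{N_r}\ge r\big(|v_1^{(i)}|z-|x_1|\big)\ge rN\big(|v_1^{(i)}|-2u\big).$$

Moreover,

$$\sum_i\sigma_i(g)|v_1^{(i)}|\ge\beta(v_1)a_1|x_1|-BG_2\ge\beta(v_1)G_1-2BG_2.$$

It follows that

$$U_{N_r}\ge(\beta(v_1)-4B\nu)\frac{Sr}{u^2+r^2}\ge(1-2\zeta)\frac{\pi\chi}2\,\frac{Sr}{u^2+r^2}.$$

By (17), (18) and (19),

$$\frac\Phi S\ge\frac\pi2\cdot\frac{1-2\zeta}{1-3\zeta}\big((1-t)\bar u^{-t}-1\big)-\frac{\pi\bar u^{-t}}{2\cos(\pi t/2)}-4.$$

The coefficient of $\bar u^{-t}$ has a positive limit as $\chi\to0$. This proves (22) for small $\chi$.

Integrating (22) and using (21) gives $C_1m[S]\ge c_1\delta^{-t}m[\gamma]$. Finally, $\delta^{-t}\ge\nu\epsilon_1^{-t}$. ∎

*Proof of Theorem 2.2(b).* Let $\zeta=\eta/24$. Orthonormal bases without zero coordinates are dense among all orthonormal bases. On the unit sphere $\beta$ is $2B$-Lipschitz, and $B/\chi$ is bounded in terms of $p$. Hence there is a finite family of such bases, depending only on $p$ and $\eta$, which for every law contains one with $\beta(v_1)\ge(1-\zeta)\pi\chi/2$. Use that basis. The constants $c_0$ and $c$ can be chosen common to the family, and $b=c_0\chi$ for $\chi\le1$.

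Define the eigenvalues by $a_1=1$ and

$$\log(1/\epsilon_1)=(1+\eta/2)\ell,\qquad \log(1/\epsilon_k)=80/b\quad(2\le k<p).$$

Since $b\ell\to\infty$ as $\chi\to0$, we have $\log\kappa(A)\le(1+\eta)\ell$ for small $\chi$.

Suppose that $A$ is not explosive, and take $m$ from (9). Since $(1-\eta/8)(1+\eta/2)\ge1+\eta/4$, Lemma 3.7 shows that gap $1$ amplifies by

$$c\exp\big((1+\eta/4)\chi\ell\big).$$

For $p=2$ this equals $c\chi^{-2-\eta/2}$. For small $\chi$ it exceeds $4/b^2$, contrary to Lemma 3.6.

For $p\ge3$ and small $\chi$, it is at least $\log_{p-2}(1/\chi)$, which in turn is at least $2$. Suppose gap $k-1$ amplifies by some $w$ with $2\le w\le\log(1/\chi)$. Then $bw/20\le1/2$, and Lemma 3.5 shows that gap $k$ amplifies by $e^{4w}/21\ge e^w$. By induction, gap $p-2$ amplifies by $\log(1/\chi)$. Hence gap $p-1$ amplifies by $\chi^{-4}/21$, which again contradicts Lemma 3.6 for small $\chi$. ∎

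## 4 Examples

**A field without a mean:** Let $f(x)$ be proportional to $1/\log(1/|x|)$ on $[-1/2,1/2]$, with no mass elsewhere. Then $\mathrm E|\Delta^{(1)}|^{-1}=\infty$, and $\mathrm E|H(n,\theta)|=\infty$ for every $\theta\ne0$. Since $f(0)=0$, every $A$ is nevertheless stable, with any exponent below that of the gradient flow.

**Uniform perturbations in the plane:** For the uniform law $\tau=\pi/4$. If $p=2$ and $A=I$, then (7) gives $\mathcal L\log|\theta|=\tau-1$ identically. So $I$ is stable with any $0<\alpha<1-\pi/4$. Under the same law, a matrix with eigenvectors $(1,\pm1)/\sqrt2$ and a sufficiently large condition number is explosive.

**Contaminated Bernoulli perturbations:** Let each component be a random sign with probability $1-\varepsilon$, and uniform on $[-1,1]$ otherwise. Then $f(0)=\varepsilon/2$. For $p=2$ we have $\chi=\varepsilon(1-\varepsilon/2)$.

For $p=3$, the ratio $\chi/\varepsilon$ tends to the maximum of $h^{(1)}(2h^{(2)}+h^{(3)})$ over unit vectors with $h^{(1)}\ge h^{(2)}\ge h^{(3)}\ge0$. This maximum is $\sqrt5/2$. As $\varepsilon\to0$, Theorem 2.2 gives

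$$\kappa^*=(1/\varepsilon)^{(2+o(1))/\varepsilon}\quad(p=2),\qquad \kappa^*=\big(\log(1/\varepsilon)\big)^{(2/\sqrt5+o(1))/\varepsilon}\quad(p=3).$$

## 5 Conclusion

Under Condition 2.1, the geometric convergence found in [5] holds on all quadratics precisely when the perturbation density vanishes at zero. A small positive density is harmless up to a very large condition number, and Theorem 2.2 identifies the logarithm of that number to first order.

The asymptotics are for fixed $p$, and we have not estimated $\chi_0$ or $\bar\lambda$. It would be interesting to find $\kappa^*$ when $p$ grows as $\chi\to0$. Densities that are unbounded at zero are not covered, since the jumps then dominate the drift and (6) no longer applies.

## 6 Appendix

We prove Lemma 3.1. After rescaling $\lambda$ we may assume $|g|\le1$. All estimates below are uniform in $|\theta|=1$ and $|g|\le1$. Write

$$\Delta^{-1}\Delta^Tg=g+\xi,\qquad \xi^{(i)}=S_i/\Delta^{(i)},\qquad S_i=\sum_{j\ne i}g^{(j)}\Delta^{(j)}.$$

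**Tails:** The function $\Psi(y)=P(|\Delta^{(1)}|<y)$ satisfies $\Psi(y)\le Cy$, and $\Psi(y)/y\to2f(0)$ as $y\to0$. We have $P(|\xi^{(i)}|>y)=\mathrm E\Psi(|S_i|/y)$, and $|S_i|\le\sum_j|\Delta^{(j)}|$. Dominated convergence gives

$$yP(|\xi^{(i)}|>y)\le C,\qquad yP(|\xi^{(i)}|>y)\to\frac2\pi\sigma_i(g)\quad(y\to\infty). \tag{23}$$

Let $i\ne j$, and suppose that both $|\xi^{(i)}|$ and $|\xi^{(j)}|$ exceed $y\ge p$. Then $|\Delta^{(i)}|$ and $|\Delta^{(j)}|$ are both less than $p\max_k|\Delta^{(k)}|/y$. This is impossible for $p=2$. For $p\ge3$ it forces the maximum to equal $W=\max_{k\ne i,j}|\Delta^{(k)}|$. Since $W$ is integrable and independent of $\Delta^{(i)},\Delta^{(j)}$,

$$P(|\xi^{(i)}|>y,\ |\xi^{(j)}|>y)\le\mathrm E\min(1,CW/y)^2=o(1/y). \tag{24}$$

**The regular part:** Use a smooth cutoff to write $V=V_1+V_2$. Here $V_1$ vanishes near $0$, while $0\le V_2\le V$ and $V_2$ is supported in a ball of small radius $\varepsilon$ about $0$. Then $V_1$ has bounded second derivatives, and $|\nabla V_1(x)|\le C(1+|x|)^{-1/2}$. Its mixed second difference with increments $h,h'$ is therefore at most

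$$C\min(|h||h'|,\ |h|,\ |h|^{1/2}).$$

Put $x=\theta-\lambda g$. By telescoping,

$$V_1(x-\lambda\xi)-V_1(x)=\sum_i\big(V_1(x-\lambda\xi^{(i)}e_i)-V_1(x)\big)+R,$$

where $R$ consists of one mixed difference for each pair $i<j$. Let $Q\le Q'$ be the numbers $\lambda|\xi^{(i)}|$ and $\lambda|\xi^{(j)}|$ in increasing order. The corresponding difference is at most

$$C\min(Q,1)\min(Q',1)+CQ^{1/2}\mathbf 1_{\{Q>1\}}.$$

Integrating the tails (23) and (24) gives

$$\mathrm E\min(Q,1)^2=o(\lambda),\qquad \mathrm E\min(Q',1)^2=O(\lambda),\qquad \mathrm E\,Q^{1/2}\mathbf 1_{\{Q>1\}}=o(\lambda).$$

So $\mathrm E|R|=o(\lambda)$ by the Cauchy–Schwarz inequality.

Next let $\phi(y)=\frac12(V_1(x+ye_i)+V_1(x-ye_i))-V_1(x)$, so that $|\phi'(y)|\le C\min(y,y^{-1/2})$. Since $\xi^{(i)}$ is symmetric, the $i$-th term of the sum has expectation

$$\int_0^\infty\phi'(y)P(\lambda|\xi^{(i)}|>y)\,dy=\frac{2\lambda}\pi\sigma_i(g)\int_0^\infty\frac{\phi'(y)}y\,dy+o(\lambda),$$

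by (23) and dominated convergence. Integration by parts turns the main term into $\lambda\sigma_i(g)J_iV_1(x)$. Since $J_iV_1$ is continuous and $V_1(x)=V_1(\theta)-\lambda g^T\nabla V_1(\theta)+O(\lambda^2)$, the required expansion holds for $V_1$.

**The singular part:** Choose $i$ with $|\theta^{(i)}|\ge p^{-1/2}$, and let $\lambda,\varepsilon\le p^{-1/2}/4$. With $C$ independent of $\varepsilon$,

$$V_2(h)\le C|h^{(i)}|^{-1/2}\mathbf 1_{\{|h^{(i)}|\le\varepsilon\}}.$$

Thus $V_2(x-\lambda\xi)$ vanishes unless $\lambda|\xi^{(i)}|\ge p^{-1/2}/2$. On that range, given $S_i$, the variable $\lambda\xi^{(i)}$ has a density bounded by $C\lambda|S_i|$ for small $\lambda$. This is where we use that either $d=\infty$ or $S_i$ is bounded. Hence

$$\mathrm EV_2(x-\lambda\xi)\le C\lambda\varepsilon^{1/2}.$$

Also $V_2$ vanishes near $\theta$, and $|\theta\pm ye_j|\ge|1-y|$ gives $0\le J_jV_2(\theta)\le C\varepsilon^{1/2}$ for every $j$. So $V_2$ contributes at most $C\lambda\varepsilon^{1/2}$ to the error of the expansion. Letting $\lambda\to0$ and then $\varepsilon\to0$ proves the lemma. ∎
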